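# A Short Proof of Consistency for Sager's Estimate of a Multivariate Mode

Claude

*Autonomous unpublished manuscript*

Sager (1978) estimated the mode of a multivariate density by a point of a smallest set holding $r(n)$ of $n$ observations. The competing sets are unions or intersections of boundedly many polynomial regions of bounded degree, each set filling a fixed fraction of some ball. We give a short, self-contained proof of his theorem that the estimate converges almost surely when the mode is well separated and the distribution is differentiable there. One compactness argument and the binomial tail bound replace the uniform law for empirical measures. The proof needs only $r(n)/n\to0$ and $r(n)/\log n\to\infty$. Under Sager's steepness condition it also gives convergence rates sharper than his.

*AMS subject classifications.* Primary 62G05; Secondary 60F15.

*Key words and phrases.* Mode, minimum-volume set, strong consistency, convergence rates.

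## 1. Introduction

Observations crowd together where the density is high, so the smallest region holding $r$ of them ought to lie near the mode. On the line the region is an interval, and the estimate is that of Venter [13]. In $k$ dimensions Sager [10] allowed it to range over a wide class of shapes, including spheres and rectangles of bounded elongation. His main result [10, Theorem 2.1] is almost sure convergence when $r/n\to0$ and $(n\log n)^{1/2}/r\to0$. The mode must be well separated and the distribution differentiable there, but the density need not be continuous or compactly supported.

The difficulty is that the region is chosen from a continuum of shapes after the data are seen. Sager meets it with a bound of order $(n^{-1}\log n)^{1/2}$ on the error of the empirical measure, uniform over the whole class. This is a theorem of Vapnik–Chervonenkis type, quoted from Steele [11]. He then introduces a second random minimum-volume set, bounds the number of observations on the boundaries of both sets, and compares their ratios of probability to volume.

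Later work on nearest neighbor estimates, surveyed in [3], also passes through uniform laws, and it concerns spheres. For uniformly continuous densities, consistency follows from the uniform convergence theorem of Devroye and Wagner [6]. Dasgupta and Kpotufe [5] and Jiang and Kpotufe [7] obtain rates from Vapnik–Chervonenkis inequalities for balls. Closest in spirit to our argument is that of Arias-Castro, Qiao and Zheng [1], who treat the fullest cell of a histogram by binomial bounds alone. There the competing sets are fixed in advance.

We show that binomial bounds suffice for Sager's whole class. Put the origin at an observation in the selected set and rescale. The set then fits inside one of finitely many fixed sets of nearly unit volume, whose number does not depend on $n$. Thus only $O(n)$ binomial counts need attention. No uniform law, shattering count or symmetrization is involved, and the second random set and the boundary count disappear.

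The devices themselves are familiar. The compactness step is the bracketing argument which goes back to Wald [14]; see [12, Example 19.8]. The tail bound is Chernoff's [4]. Conditioning on one observation and counting its neighbors is standard for random geometric graphs and scan statistics [8, 9]. Our contribution is the proof obtained by combining them.

Section 2 contains the complete proof. It covers $r\sim Qn^\nu$ for all $Q>0$ and $0<\nu<1$, a range which Sager anticipated in his Section 3. Sections 3 and 4 give by-products on rates and on restricted searches, and are not needed for the main theorem.

## 2. Almost sure convergence

Let $\lambda$ denote volume in Euclidean space $E^k$. Fix positive integers $a,b$ and a constant $\beta$. A *polynomial region* is a set $\{g>0\}$, where $g$ is a polynomial of degree at most $a$. The setting is that of [10].

**Definition 2.1.** A set $A$ belongs to $\mathscr S$ if it is a union or an intersection of at most $b$ polynomial regions and lies in an open ball of volume less than $\beta\lambda(A)$. We suppose that $\mathscr S$ is not empty, and write $\bar{\mathscr S}$ for the class of closures of its members.

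Both classes are invariant under translations and dilations. The condition on balls gives a constant $R$ such that $\operatorname{diam}S\le R\,\lambda(S)^{1/k}$ for every $S$ in either class. Put $K=\{x:|x|\le R\}$.

**Definition 2.2.** Let $F$ be a distribution with density $f$. We call $\theta$ the *mode* if
$$\sup\{f(x):|x-\theta|>\varepsilon\}<f(\theta)\quad\text{for every }\varepsilon>0.$$
We call $F$ *differentiable at* $\theta$ if $F(A)/\lambda(A)\to f(\theta)<\infty$ as $\operatorname{diam}A\to0$ with $\theta\in A\in\mathscr S$.

Any version of the density may be used. Sager uses the upper derivative of $F$, for which the second condition is his hypothesis that $(DF)(\theta)$ exists.

**Definition 2.3.** Given independent observations $X_1,\dots,X_n$ from $F$ and a positive integer $r=r(n)$, let $S_n$ have least volume among the members of $\bar{\mathscr S}$ holding at least $r$ observations. The estimate $\theta_n$ is any point of $S_n$.

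(If the least volume is not attained, a nearly minimal set will serve; see Section 4.) All the geometry we need is in the following lemma.

**Lemma 2.1.** *For each $w>1$ there is a finite family $\mathscr T$ of closed subsets of $K$, each of volume at most $w$, such that every $S\in\bar{\mathscr S}$ with $0\in S$ and $\lambda(S)\le1$ lies in a member of $\mathscr T$.*

**Proof.** Normalize polynomials so that the largest absolute value of a coefficient is 1; the empty region is given by $g=-1$. Let $\Phi$ consist of the functions $\max(g_1,\dots,g_b)$ and $\min(g_1,\dots,g_b)$, with the $g_i$ normalized and of degree at most $a$. Every member of $\mathscr S$ is $\{\psi>0\}$ for some $\psi\in\Phi$. Since the coefficients range over a compact set, $\Phi$ is compact in the supremum norm on $K$.

The zeros of a nonzero polynomial form a null set, by Fubini's theorem. Hence so do the zeros of each $\varphi\in\Phi$, and there is $t=t(\varphi)>0$ with
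$$\lambda\{x\in K:|\varphi(x)|\le t\}\le w-1. \tag{2.1}$$
Cover $\Phi$ by finitely many balls $\{\psi:\|\psi-\varphi_j\|<t_j\}$, where $t_j=t(\varphi_j)$. Put
$$T_j=\{x\in K:\varphi_j(x)\ge-t_j\},$$
and let $\mathscr T$ consist of those $T_j$ which have volume at most $w$.

Let $S$ be as in the statement, so that $S\subset K$. Write $S$ as the closure of $\{\psi>0\}$ and choose $j$ with $\|\psi-\varphi_j\|<t_j$. On $S$ we have $\psi\ge0$, so $S\subset T_j$. On $T_j\setminus S$ we have $\psi\le0$, so $|\varphi_j|\le t_j$ there. By (2.1), $\lambda(T_j)\le\lambda(S)+w-1\le w$, and $T_j\in\mathscr T$. ∎

Since $\{\psi=0\}$ is null, we see also that closing a member of $\mathscr S$ does not change its volume.

We next recall the binomial tail bound. If $Y$ is binomial with mean $\mu$, then $Ez^Y\le e^{\mu(z-1)}$ for $z>0$. For $w>1$, Markov's inequality with $z=1/w$ and with $z=w$ gives
$$
\begin{aligned}
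P(Y\le r)&\le e^{-c(w)r}&&\text{if }\mu\ge wr,\\
P(Y\ge r-1)&\le we^{-c(w)r}&&\text{if }\mu\le r/w,
\end{aligned}\tag{2.2}
$$
where $c(w)=\min(w-1-\log w,\ w^{-1}-1+\log w)>0$.

**Theorem 2.1.** *Let $F$ have density $f$ and mode $\theta$, and be differentiable at $\theta$, in the sense of Definition 2.2. If $r(n)/n\to0$ and $r(n)/\log n\to\infty$, then $\theta_n\to\theta$ almost surely.*

Sager's condition $(n\log n)^{1/2}/r\to0$ implies $r/\log n\to\infty$, so this includes his theorem.

**Proof.** Fix $\varepsilon>0$. Choose $p>0$ and $w>1$ so that $w^3p<f(\theta)$ and
$$f(x)\le p\quad\text{whenever }|x-\theta|>\varepsilon. \tag{2.3}$$
Define the scale $h=h(n)$ by $npw^2h^k=r$. Then $h\to0$.

First we find a set of volume $h^k$ holding $r$ observations. Fix $A\in\mathscr S$ with $0\in A$ and $\lambda(A)=1$. By differentiability at $\theta$, for all large $n$,
$$nF(\theta+hA)\ge nw^3ph^k=wr. \tag{2.4}$$
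By (2.2), except on an event of probability at most $e^{-c(w)r}$,

(i) the set $\theta+hA$ holds at least $r$ observations.

Next we look away from the mode. Call $x$ *remote* if $|x-\theta|>\varepsilon+Rh$, and take $\mathscr T$ from Lemma 2.1. If $x$ is remote and $T\in\mathscr T$, then $f\le p$ on $x+hT$. Given $X_i=x$, the number of other observations in $x+hT$ is therefore binomial with mean at most $npwh^k=r/w$. Apply (2.2) and sum over $i$ and $T$. Except on an event of probability at most $n|\mathscr T|we^{-c(w)r}$,

(ii) no set $X_i+hT$, with $X_i$ remote and $T\in\mathscr T$, holds $r$ or more observations.

Suppose that (i) and (ii) hold, and take an observation $X_i\in S_n$. By (i), $\lambda(S_n)\le h^k$. Lemma 2.1, applied to $(S_n-X_i)/h$, gives $S_n\subset X_i+hT$ for some $T\in\mathscr T$. By (ii), $X_i$ is not remote. Since $|\theta_n-X_i|\le Rh$, we have
$$|\theta_n-\theta|\le\varepsilon+2Rh\quad\text{outside an event of probability at most }(1+wn|\mathscr T|)\,e^{-c(w)r}. \tag{2.5}$$
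These probabilities are summable, because $w$ and $\mathscr T$ are fixed and $r/\log n\to\infty$. The Borel–Cantelli lemma gives $\limsup|\theta_n-\theta|\le\varepsilon$ almost surely. Now let $\varepsilon$ run through $1,\frac12,\frac13,\dots$. ∎

The same proof gives the extension to local and multiple modes in [10, Theorem 2.2]. There the search is confined to the interior of a set $G$. The density is constant on a set $M\subset G$, and its supremum over $\{x\in G:d(x,M)>\varepsilon\}$ is below that positive constant for each $\varepsilon>0$. Also $F$ is differentiable at some $\theta\in M$ interior to $G$. The closure of $\theta+hA$ is then eligible for large $n$. Define remoteness by $d(x,M)>\varepsilon+Rh$, and count in (ii) only observations interior to $G$. The conclusion is that $d(\theta_n,M)\to0$ almost surely.

## 3. Convergence rates

For a given $n$, the derivation of (2.5) used only (2.3), (2.4) and the definition of $h$. We may therefore let $\varepsilon$, $p$ and $w$ vary with $n$. How fast they may vary depends on the steepness of the peak, which we measure as in [10].

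**Theorem 3.1.** *In addition to the hypotheses of Theorem 2.1, suppose that for some $D>1$, $\rho>0$, $m>0$ and all small $\delta>0$,*
$$\inf_{|x-\theta|\le\delta}f(x)\ \ge\ (1+\rho\delta^m)\sup_{|x-\theta|\ge D\delta}f(x). \tag{3.1}$$
*Then $|\theta_n-\theta|=O(\delta_n)$ almost surely, where*
$$\delta_n=(r/n)^{1/k}+(r^{-1}\log n)^{1/(2m)}.$$

**Proof.** We must first count the sets in Lemma 2.1. The count rests on a crude form of the inequality of Brudnyi and Ganzburg [2], which we prove by the usual restriction to rays.

**Lemma 3.1.** *For $1<w\le2$ one can take $|\mathscr T|\le L(w-1)^{-L}$, where $L$ depends only on $k,a,b,\beta$.*

**Proof.** The constants $c_i$ below depend only on $k,a,b,\beta$. Let $g$ be normalized and let $x_0$ maximize $|g|$ on $K$. By compactness, $|g(x_0)|\ge c_1>0$.

For a unit vector $u$, let $\ell$ be the length of the closed set $J=\{s\in[0,2R]:|g(x_0+su)|\le t\}$. If $\ell>0$, take for $j=1,\dots,a+1$ the least $s$ at which $J\cap[0,s]$ has length $j\ell/(a+1)$. These points lie in $J$ and are at least $\ell/(a+1)$ apart. Lagrange interpolation at them, evaluated at $s=0$, gives
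$$c_1\le(a+1)\,t\,[2R(a+1)/\ell]^a.$$
Thus $\ell\le c_2t^{1/a}$. Integrating in polar coordinates about $x_0$, we obtain $\lambda\{x\in K:|g(x)|\le t\}\le c_3t^{1/a}$.

At every point, a function in $\Phi$ equals one of its $b$ polynomials. Hence the single value $t=[(w-1)/(bc_3)]^a$ satisfies (2.1) for all $\varphi\in\Phi$. The maximum and the minimum of $g_1,\dots,g_b$ are Lipschitz functions, in the supremum norm on $K$, of $N=b\binom{a+k}{k}$ coefficients in $[-1,1]$. So $O(t^{-N})$ open balls of radius $t$ with centers in $\Phi$ cover $\Phi$, and $|\mathscr T|=O((w-1)^{-aN})$. ∎

Returning to the theorem, fix $x_1\ne\theta$ with $p_0=f(x_1)>0$, and a constant $C\ge Rp_0^{-1/k}$. Put
$$\delta=C\delta_n,\qquad\varepsilon=D\delta,\qquad w^3=1+\rho\delta^m,\qquad p=w^{-3}\inf_{|x-\theta|\le\delta}f(x).$$
Since $\delta\to0$, condition (3.1) gives (2.3) for large $n$, and in particular $p\ge p_0$. With $h$ defined as before, $Rh\le R(r/np_0)^{1/k}\le\delta$. Thus $f\ge w^3p$ on $\theta+hA$, which gives (2.4).

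Now $w-1\sim\rho\delta^m/3$, $c(w)\sim(w-1)^2/2$ and $r\delta^{2m}\ge C^{2m}\log n$. For large $n$ it follows that $1/n\le w-1\le1$ and $c(w)r\ge(\rho^2C^{2m}/20)\log n$. By (2.5) and Lemma 3.1, $|\theta_n-\theta|\le(D+2)\delta$ outside an event of probability at most
$$(1+2Ln^{L+1})\,n^{-\rho^2C^{2m}/20}.$$
This is summable if $C$ is large enough, and the Borel–Cantelli lemma finishes the proof. ∎

**Remarks.** For Sager's choice $r\sim Qn^{(2m+k)/(2m+2k)}$, the rate is $n^{-1/(2m+2k)}$. This is his Theorem 3.1 without its logarithmic factor. Taking $r$ of order $n^{2m/(2m+k)}(\log n)^{k/(2m+k)}$ improves the rate to $(n^{-1}\log n)^{1/(2m+k)}$.

This power of $n$ was found by Venter [13] for $k=1$, and by Dasgupta and Kpotufe [5] for nearest neighbor spheres with $m=2$. It is the minimax power for densities that fall from their peak like $|x-\theta|^m$ [1].

## 4. Restricted classes of sets

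Minimality of $S_n$ was used only to obtain $\lambda(S_n)\le h^k$. Both theorems therefore hold when the search is limited to a nonempty subclass of $\mathscr S$ that is invariant under translations and dilations. One simply takes $A$ from that subclass.

In Theorem 2.1 there is also room to spare. Choose $0<s<1$ with $s^kf(\theta)>w^3p$. The argument for (i) shows that, almost surely, $\theta+shA$ holds at least $r$ observations for all large $n$. Thus consistency persists if $\lambda(S_n)$ is only within a factor $1+o(1)$ of the infimum.

Finally, consistency persists for spheres, or cubes parallel to the axes, that are centered at observations, provided these shapes belong to $\mathscr S$. Let $A$ be the open sphere or cube of unit volume centered at 0. For large $n$ the set $\theta+(1-s)hA$ has probability at least $(1-s)^kr/n$. It misses the sample with probability at most $e^{-(1-s)^kr}$, which is summable. When it contains $X_i$, convexity and symmetry of $A$ give $X_i+hA\supset\theta+shA$. Hence, almost surely for all large $n$, an eligible set of volume $h^k$ holds at least $r$ observations, and the proof of Theorem 2.1 applies.
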